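# Algebraic Multilevel Preconditioning of Euclidean Connection Laplacians with Bounded Translations in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Summary.** We study matrices with quadratic form $\sum w_e|x_a-g_ex_b|^2+\sum x_v^tG_vx_v$, summed over the edges $e=(a,b)$ and vertices $v$ of a graph. The $g_e$ are two by two block triangular matrices of fixed order with orthogonal diagonal blocks, as in the action of Euclidean motions on rigid displacements. The graph, the weights $w_e>0$ and the positive semidefinite matrices $G_v$ are arbitrary, and no compatibility around cycles is required. Let $N$ be the number of vertices and edges plus the sum of the norms of the off-diagonal blocks. We give a randomized multilevel preconditioner whose relative condition number is at most 8 with high probability. It is constructed and applied in $N^{1+O(1/\log\log N)}$ exact arithmetic operations. The proof rests on the fact that erasing the loops of a walk in a random vertex order leaves, on average, one more step than the walk has distinct interior vertices. The same work bound follows for compressible elasticity on shape-regular quasi-uniform meshes of any geometry, with periodic identifications and sliding supports. The stiffness contrast is unrestricted for discontinuous Galerkin elements. Conforming linear elements need a local monotonicity condition.

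*Subject Classifications:* AMS(MOS): 65F08, 65F10, 65N30, 68W20; CR: G1.3.

## 1 Introduction

Bounds for preconditioned iterations usually depend on the shape of the domain or on the variation of the coefficients. Axelsson and Vassilevski [2] found an algebraic way to avoid this. If one coarsening step has relative condition number $\kappa$, a Chebyshev polynomial of degree $\nu>\sqrt\kappa$ on each level keeps the multilevel condition number bounded. The work is of optimal order if each step reduces the number of unknowns by a factor larger than $\nu$. Their steps come from nested meshes, the coarsest of which must resolve the domain and the coefficient jumps.

For scalar problems that restriction has been removed. Spielman and Teng [16] combined recursive Chebyshev iteration with graph sparsification to solve all weighted graph Laplacians in nearly linear time, and Boman, Hendrickson and Vavasis [3] carried this over to diffusion equations. Kyng, Lee, Peng, Sachdeva and Spielman [9] treated connection Laplacians, in which vector unknowns are compared along each edge through an *orthogonal* matrix.

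In mechanics the matrices are not orthogonal. A small rotation of a body displaces its neighbour, and the effect grows with the lever arm. Published bounds for such systems are much weaker. Daitch and Spielman [5] obtain about $n^{5/4}$ operations for well-shaped, stiffly connected plane trusses with $n$ nodes. Kyng, Peng, Schwieterman and Zhang [10] obtain $j^{1/3}n^{5/3}$ for unions of $j$ well-shaped convex trusses in space, or about $j^{0.12}n^{1.46}$ with fast matrix multiplication. Both papers assume bounded stiffness ratios. General trusses are as hard as general linear systems, see Kyng and Zhang [12].

Here we extend almost linear complexity from the orthogonal group to the Euclidean group, and to all two by two block triangular matrices with orthogonal diagonal blocks. We need a fixed block size and off-diagonal blocks that are bounded on average. The method is randomized, and operations are counted in exact arithmetic.

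The product of the edge matrices around a cycle is unrestricted. Thus the graph need not come from a configuration in space, and there need be no global rigid body modes. This is the situation in a periodic cell, where rotations are only locally defined, and in pose estimation from inconsistent measurements. The vertex terms may be singular in any directions, as they are for sliding supports.

The method is at the limit of the condition in [2]. We eliminate all but a fraction $1/k$ of the vertices, and each coarse edge represents a walk in the fine graph. If these walks have $\sigma$ steps, the coarse matrix is brought back into the original class by stiffening its rotations, at the price $\kappa=\sigma^2$. We therefore need $\sigma\le k^{1+o(1)}$. A random walk takes about $k^2$ steps to reach the coarse vertices even on a path, and arbitrarily many if the weights vary. We show that erasing loops in the order of a random elimination shortens the walks enough. The erased loops become vertex terms, at the cost of one logarithmic factor.

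Several tools come from the work on scalar Laplacians. Random elimination and its analysis by matrix martingales are due to Kyng and Sachdeva [11], see also [8]. Durfee, Gao, Goranci and Peng [7] sample Schur complements by walks to random terminals, simulated through their first visits. Our sparsification step follows Cohen et al. [4] and Spielman and Srivastava [15]. Passing from finite elements to a graph of rigid elements goes back at least to [5] and to Shklarski and Toledo [14].

Section 2 describes the preconditioner. Section 3 bounds the condition number of one coarsening step. Section 4 contains the work estimate and the main result, Theorem 4.1, and Section 5 gives applications.

## 2 Derivation of the Preconditioning Matrices

Fix $r=r_1+r_2$. For $t\ge0$ let $\mathcal G(t)$ be the set of matrices

$$g=\begin{bmatrix}O_1&T\\0&O_2\end{bmatrix},\qquad O_i\ \text{orthogonal of order } r_i,\qquad |T|\le t,$$

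where $|T|$ is the Frobenius norm. Put $g^\circ=\operatorname{diag}(O_1,O_2)$. Then

$$\mathcal G(t)^{-1}=\mathcal G(t),\qquad \mathcal G(t)\mathcal G(t')\subset\mathcal G(t+t'),\qquad (gg')^\circ=g^\circ g'^\circ,\qquad \|g-g^\circ\|\le t. \tag{2.1}$$

Consider a multigraph with $n$ vertices and $m$ edges. Each edge $e=(a,b)$ has a weight $w_e>0$ and a matrix $g_e$ of the above form, with off-diagonal block $T_e$. Each vertex has a positive semidefinite matrix $G_v$ and an unknown $x_v\in\mathbf R^r$. Writing $A[x]=x^tAx$, we define

$$A[x]=\sum_{e=(a,b)}w_e|x_a-g_ex_b|^2+\sum_vx_v^tG_vx_v,\qquad N=n+\sum_e(1+|T_e|). \tag{2.2}$$

An edge with $a=b$ is absorbed into $G_a$, so we assume there are none. Inequalities between symmetric matrices refer to their quadratic forms. Real arithmetic, square roots, comparisons and random numbers have unit cost. Constants may depend on $r$.

Two operations will be used repeatedly. The first is *stiffening* by a factor $\sigma\ge1$. Let $\Delta=\operatorname{diag}(I_{r_1},\sigma I_{r_2})$, acting at every vertex. Let $A^\sharp$ have the data $w_e$, $\Delta g_e\Delta^{-1}$ and $\Delta^{-1}G_v\Delta^{-1}$. Its off-diagonal blocks are $T_e/\sigma$. Since $A^\sharp[\Delta x]=\sum w_e|\Delta(x_a-g_ex_b)|^2+\sum x_v^tG_vx_v$, we have

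$$A\le\Delta A^\sharp\Delta\le\sigma^2A. \tag{2.3}$$

The second is the polynomial correction of [2, Example 2.2].

**Lemma 2.1.** *Let $0<A\le M\le\lambda A$ with $\lambda>1$, let $\alpha=1/\lambda$, and let $\nu\ge\sqrt\lambda$ be an integer. With the Chebyshev polynomial $\mathcal T_\nu$ put*

$$P_\nu(t)=\Big[\mathcal T_\nu\Big(\frac{1+\alpha-2t}{1-\alpha}\Big)+1\Big]\Big/\Big[\mathcal T_\nu\Big(\frac{1+\alpha}{1-\alpha}\Big)+1\Big].$$

*Then $B=(I-P_\nu(M^{-1}A))A^{-1}$ can be applied with $\nu$ actions of $M^{-1}$ and of $A$, and*

$$\tfrac12A^{-1}\le B\le A^{-1}. \tag{2.4}$$

*Proof.* We have $P_\nu(0)=1$. The denominator is at least $\mathcal T_\nu(1+2\alpha)+1\ge2+2\alpha\nu^2\ge4$, so $0\le P_\nu\le\frac12$ on $[\alpha,1]$. □

The number $N$ always refers to the original problem and is assumed larger than a suitable constant. On all levels we use

$$k=\big\lceil e^{\sqrt{\ln N}}\big\rceil,\qquad s=\lceil100\,k\ln N\rceil,\qquad p=\lceil\tfrac14\log_2\ln N\rceil,\qquad Y=\lceil N^{101/p}\rceil.$$

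Thus $4s\le Y=N^{O(1/\log\log N)}$. A matrix (2.2) is *admissible* if $n\le N$, $m\le N\ln^3N$, all $g_e\in\mathcal G(Y^{-3})$, and all $G_v$ are positive definite. We shall define, for admissible $A$, an operator $B(A)$ satisfying (2.4). The general case is reduced to this one in Section 4.

### Walks and Their Reductions

A walk $\gamma=(v_0,e_1,v_1,\dots,e_j,v_j)$ of length $|\gamma|=j\ge1$ may traverse edges in either direction. The reversed edge $\bar e$ has $g_{\bar e}=g_e^{-1}$. With $d_v$ the weighted degree, put

$$g_\gamma=g_{e_1}\cdots g_{e_j},\qquad \nabla_\gamma x=x_{v_0}-g_\gamma x_{v_j},\qquad \omega(\gamma)=\frac{w_{e_1}\cdots w_{e_j}}{d_{v_1}\cdots d_{v_{j-1}}}.$$

The visits $v_1,\dots,v_{j-1}$ are *interior*, and $\operatorname{rg}\gamma$ is the number of distinct vertices among them. A random walk at $v$ takes the edge $e$ with probability $w_e/d_v$.

Let $\pi$ be an order of the vertices. The *reduction* $\gamma^\pi$ is defined recursively. A single edge is its own reduction. Otherwise let $z$ be the highest interior vertex. Let $\gamma_1$ be the part of $\gamma$ up to the first interior visit to $z$, and $\gamma_2$ the part from the last such visit on. Then

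$$\gamma^\pi=\gamma_1^\pi\,\gamma_2^\pi. \tag{2.5}$$

The reduction has the same ends as $\gamma$, consists of some of its steps, and commutes with reversal.

Let $C$ be the set of the $\lceil n/k\rceil$ highest vertices and $F$ its complement. An *arch* is a walk whose interior vertices lie in $F$ and are strictly lower than both ends. We use three kinds:

- $\mathcal S_v$, for $v\in F$, is the set of arches from $v$ to a higher vertex;
- $\mathcal L$ is the set of arches whose ends coincide;
- $\mathcal C$ is the set of arches with distinct ends in $C$.

Rank the edges by weight, breaking ties arbitrarily. A *trial* from an oriented edge $e$, its *seed*, consists of two independent random walks, each stopped on reaching $C$. The forward walk starts at the head of $e$ and the backward walk at its tail. Together with the seed they form one walk.

An edge is *permitted* for the forward walk if it is not lighter than $e$ in the ranking, and for the backward walk if it is heavier than $e$. The trial *records* every subwalk through the seed that is an arch and uses only permitted edges on either side. Its *skeleton* consists of the two lists of vertices, in order of first visit, that the walks reach before taking a forbidden edge.

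An arch $\gamma$ can be recorded only when the seed $e$ is its first step along its lightest edge. A trial from $e$ then records it with probability $\omega(\gamma)/w_e$.

### The Recursion

If $n\le k$, let $B(A)=A^{-1}$. Otherwise proceed as follows.

*Step 1.* Add a path through all vertices, with $g_e=I$ and weights $\frac14\min_v(\operatorname{tr}G_v^{-1})^{-1}$. This makes the graph connected and at most doubles $A$. Choose $\pi$ uniformly at random.

*Step 2.* Run $Y^3$ independent trials from each edge in each orientation. Give an arch recorded from the seed $e$ the weight $w_\gamma=w_e/Y^3$. Let $\tilde{\mathcal S}_v,\tilde{\mathcal L},\tilde{\mathcal C}$ be the lists of recorded arches of the three kinds, with repetitions. By the observation above,

$$\text{the expected total weight given to an arch }\gamma\text{ is }\omega(\gamma). \tag{2.6}$$

For each $\gamma\in\tilde{\mathcal C}$ we also choose a short *companion* $\gamma^*$ with the same ends. Draw a copy $\gamma'$ of $\gamma$ from its conditional law given the skeleton, and draw a new uniformly random order $\pi'$ of $F$. Repeat independently until $|\gamma'^{\,\pi'}|\le4s$, and let $\gamma^*=\gamma'^{\,\pi'}$.

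*Step 3.* For $\gamma\in\tilde{\mathcal S}_v$ ending at $b$ put $y_\gamma=g_{\gamma^\pi}x_b$, and let

$$\tilde W_v=\sum_{\tilde{\mathcal S}_v}w_\gamma,\qquad y_v=\tilde W_v^{-1}\sum_{\tilde{\mathcal S}_v}w_\gamma y_\gamma .$$

Consider the form

$$\begin{aligned}\Phi[x]={}&\sum_{v\in F}\tilde W_v|x_v-y_v|^2+\frac12\sum_{\tilde{\mathcal C}}w_\gamma|\nabla_{\gamma^*}x|^2\\&+\Big\{\sum_vx_v^tG_vx_v+\frac12\sum_{\tilde{\mathcal L}}w_\gamma|\nabla_{\gamma^\pi}x|^2+\frac12\sum_{\tilde{\mathcal C}}w_\gamma|\nabla_{\gamma^\pi}x-\nabla_{\gamma^*}x|^2\Big\}.\end{aligned} \tag{2.7}$$

Each term in braces involves only one vertex, so their sum is $\sum x_v^tG_v'x_v$ with $G_v'>0$. Now take the $v\in F$ in increasing order. With $D_v=\tilde W_vI+G_v'$ and $H_v=\tilde W_vI-\tilde W_v^2D_v^{-1}$ we have $0\le H_v\le\tilde W_vI$ and

$$\tilde W_v|x_v-y_v|^2+G_v'[x_v]=D_v[x_v-\tilde W_vD_v^{-1}y_v]+H_v[y_v].$$

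We make the replacement

$$H_v[y_v]\ \longrightarrow\ \tilde W_v^{-1}\sum_{\tilde{\mathcal S}_v}w_\gamma H_v[y_\gamma]. \tag{2.8}$$

Each new term involves one higher vertex $b$ and is added to $G_b'$. At the end we have the form

$$\hat M[x]=\sum_{v\in F}D_v[x_v-\tilde W_vD_v^{-1}y_v]+S[x_C],\qquad\text{that is,}\qquad \hat M=U^t\begin{bmatrix}D&0\\0&S\end{bmatrix}U,$$

where $U$ is block unit triangular and $D$ is block diagonal. The matrix $S$ is of type (2.2) on $C$. Its vertex matrices are positive definite, and its edge matrices $g_{\gamma^*}$ lie in $\mathcal G(4sY^{-3})$.

*Step 4.* Stiffen $S$ by $\sigma=4s$. By sampling edges as in Lemma 4.1, find an admissible $A_c$ with at most $|C|\ln^3N$ edges and

$$\tfrac12S^\sharp\le A_c\le\tfrac32S^\sharp. \tag{2.9}$$

*Step 5.* Let

$$M=16\,U^t\begin{bmatrix}D&0\\0&\Delta B(A_c)^{-1}\Delta\end{bmatrix}U, \tag{2.10}$$

and obtain $B(A)$ from Lemma 2.1, with $\lambda$ from Theorem 3.1 b).

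### Implementational Details

A trial may have arbitrarily many steps, so it is not simulated step by step. We need only its skeleton and certain reductions.

Suppose one of the two walks has visited $V_i=\{u_1,\dots,u_i\}\subset F$ and has just reached $u_i$. Let $P$ be the matrix of transition probabilities along permitted edges within $V_i$. The first step that leaves $V_i$ or is forbidden starts from $u$ with probability $(I-P)^{-1}(u_i,u)\,(1-\sum_{u'}P(u,u'))$. We draw $u$, and then draw the step in proportion to its weight. Store the edges at each vertex sorted by neighbour and then by rank, with partial sums of their weights. Both draws then take time polynomial in $i$ and $\ln N$, whatever the degrees. This produces the skeleton.

Given the skeleton, the *pieces* between consecutive first visits are independent. The $i$-th is a permitted walk from $u_i$ to $u_{i+1}$ with interior in $V_i$, chosen in proportion to its probability. Let $\zeta_V(a,b)$ be the total probability of permitted walks from $a$ to $b$ with interior in a set $V\subset F$. If $z$ is highest in $V$ and $V'=V\setminus\{z\}$, then

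$$\zeta_V(a,b)=\zeta_{V'}(a,b)+\frac{\zeta_{V'}(a,z)\,\zeta_{V'}(z,b)}{1-\zeta_{V'}(z,z)}.$$

Choosing one of the two terms in proportion to its value and recursing gives the reduction of the piece with its exact law. The cost is polynomial in $i$, $\ln N$ and the length of the output.

The ends of a recorded arch are first visits, so the arch consists of the seed and some pieces. Its reduction is unchanged if the pieces are reduced first. To see this, note that reducing a piece deletes closed interior subwalks whose base vertex $z$ is highest on them. If $z$ is the highest interior vertex of the whole walk, such a deletion changes neither $\gamma_1$ nor $\gamma_2$ in (2.5). Otherwise it takes place inside $\gamma_1$, inside $\gamma_2$ or between them, and induction applies. Companions are computed in the same way.

## 3 The Relative Condition Number of $M$ with Respect to $A$

We begin with the length of a reduction.

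**Lemma 3.1.** *For every fixed walk $\gamma$, a uniformly random order $\pi$ and every integer $q\ge1$,*

$$\mathbf E|\gamma^\pi|=1+\operatorname{rg}\gamma,\qquad \mathbf E|\gamma^\pi|^q\le(1+\operatorname{rg}\gamma)^{2^q-1}.$$

*Proof.* We use induction on $j=\operatorname{rg}\gamma$, the case $j=0$ being clear. The vertex $z$ in (2.5) is uniform among the $j$ interior vertices. Given $z$, the order of the others is uniform. Now $\operatorname{rg}\gamma_1$ counts the vertices whose first interior visit precedes that of $z$, and $\operatorname{rg}\gamma_2$ counts those whose last interior visit follows that of $z$. Each is therefore uniform on $\{0,\dots,j-1\}$. Hence $\mathbf E|\gamma^\pi|=\frac2j\sum_{i<j}(1+i)=1+j$.

Let $b=2^q-1$. Since $|\gamma^\pi|^q\le2^{q-1}(|\gamma_1^\pi|^q+|\gamma_2^\pi|^q)$, the same induction gives

$$\mathbf E|\gamma^\pi|^q\le\frac{b+1}j\sum_{i<j}\binom{i+b}b=\binom{j+b}b\le(1+j)^b.\qquad\square$$

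We next analyse the elimination for the orthogonal matrices $g_e^\circ$, but with arbitrary data on the edges. An *edge field* $\eta$ assigns a vector $\eta(e)\in\mathbf R^r$ to each edge in its given orientation. Put $\|\eta\|^2=\sum_ew_e|\eta(e)|^2$, and extend $\eta$ to walks by

$$\eta(\bar e)=-(g_e^\circ)^{-1}\eta(e),\qquad \eta(\alpha\beta)=\eta(\alpha)+g_\alpha^\circ\,\eta(\beta). \tag{3.1}$$

Then $|\eta(\bar\gamma)|=|\eta(\gamma)|$. Moreover $|\eta(\bar\alpha\beta)|=|\eta(\beta)-\eta(\alpha)|$ if $\alpha$ and $\beta$ start at the same vertex.

Let $W_v=\sum_{\mathcal S_v}\omega(\gamma)$. This is $d_v$ times the probability that a random walk from $v$ reaches a higher vertex before returning. It is thus the effective conductance between $v$ and the higher vertices, and is positive. For $z=(z_v)_{v\in F}$ put $\|z\|^2=\sum W_v|z_v|^2$ and

$$\Sigma(\eta,z)=\sum_{v\in F}\sum_{\mathcal S_v}\omega(\gamma)|\eta(\gamma^\pi)-z_v|^2,$$

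$$\Pi(\eta)=\sum_{v\in F}\frac1{W_v}\Big|\sum_{\mathcal S_v}\omega(\gamma)\eta(\gamma^\pi)\Big|^2,\qquad R(\eta)=\frac12\sum_{\mathcal L\cup\mathcal C}\omega(\gamma)|\eta(\gamma^\pi)|^2.$$

**Lemma 3.2.** *For every order $\pi$ and every $\eta$, we have $\Pi(\eta)+R(\eta)=\|\eta\|^2$.*

*Proof.* Number the vertices according to $\pi$. Let $E_i$ be half the sum of $\omega(\gamma)|\eta(\gamma^\pi)|^2$ over the walks with distinct ends above $i$ and interior in $\{1,\dots,i\}$. Then $E_0=\|\eta\|^2$. Passing from $E_{v-1}$ to $E_v$ removes the arches of $\mathcal S_v$ and their reversals, which contribute

$$\Sigma_v=\sum_{\mathcal S_v}\omega(\gamma)|\eta(\gamma^\pi)|^2.$$

Consider the walks with both ends above $v$ and highest interior vertex $v$. Each consists of $\bar\alpha$, some closed arches at $v$, and $\beta$, where $\alpha,\beta\in\mathcal S_v$. Its reduction is $\bar\alpha^\pi\beta^\pi$. The closed arches at $v$ have total weight $d_v-W_v$. So the walks with given $\alpha,\beta$ have total weight

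$$\frac{\omega(\alpha)\omega(\beta)}{d_v}\sum_{j\ge0}\Big(1-\frac{W_v}{d_v}\Big)^j=\frac{\omega(\alpha)\omega(\beta)}{W_v}.$$

Together they contribute

$$\frac12\sum_{\alpha,\beta}\frac{\omega(\alpha)\omega(\beta)}{W_v}|\eta(\beta^\pi)-\eta(\alpha^\pi)|^2=\Sigma_v-\frac1{W_v}\Big|\sum_{\mathcal S_v}\omega(\gamma)\eta(\gamma^\pi)\Big|^2.$$

Those with distinct ends are the new walks in $E_v$. The others are the arches of $\mathcal L$ with highest interior vertex $v$. Sum over $v\in F$, and note that $E_{|F|}$ is the part of $R$ belonging to $\mathcal C$. □

We use the following case of the matrix Freedman inequality of Tropp [17]. Let $X_i$ be an adapted sequence of symmetric matrices of order $n'$. Suppose that $0\le X_i\le\beta I$ and $\sum\mathbf E_{i-1}X_i\le\mu I$ almost surely, where $\mathbf E_{i-1}$ is the expectation given the past. Then

$$\mathbf P\Big\{\Big\|\sum(X_i-\mathbf E_{i-1}X_i)\Big\|\ge t\Big\}\le2n'\exp\Big(-\frac{t^2}{2\beta(\mu+t)}\Big). \tag{3.2}$$

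In this section and in Lemma 4.1, "with high probability" means with probability $1-O(N^{-5})$.

**Lemma 3.3.** *With high probability, $\Sigma(\eta,0)\le O(\ln N)\|\eta\|^2$ for all $\eta$.*

*Proof.* Reveal $\pi$ from the bottom. The preceding proof shows that $\Sigma_i\le E_{i-1}\le\|\eta\|^2$. The form $E_{i-1}$ is determined by the first $i-1$ vertices. The next vertex is uniform among the remaining ones, so $\mathbf E_{i-1}\Sigma_i=2E_{i-1}/(n-i+1)$. Apply (3.2), in the inner product of $\|\eta\|$, with $\beta=1$, $\mu=2\ln k$ and $t$ a large multiple of $\ln N$. □

Mark on a trial the positions at which one of its two walks visits a vertex for the first time, disregarding whether edges are permitted. Let $X$ be the sum of $|\gamma^\pi|$ over all subwalks between two marked positions. These include all pieces and all arches through the seed. Call the trial *regular* if $X\le Y$ and each of its walks visits at most $s$ distinct vertices.

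**Lemma 3.4.** *With high probability $\pi$ satisfies*

$$\sum_e\mathbf E\big[X^2\,\mathbf 1_{\rm irregular}\mid\pi\big]\le N^{-20}, \tag{3.3}$$

*where the sum is over one trial from each oriented edge.*

*Proof.* Continue both walks indefinitely, ignoring $C$, so that they are independent of $\pi$. Define $X^{(j)}$ like $X$, but from the first $j$ marked positions of each walk. It has at most $(2j)^2$ terms, each with $\operatorname{rg}\gamma<2j$. By Lemma 3.1 and Minkowski's inequality,

$$\mathbf E\,(X^{(j)})^q\le(2j)^{2q+2^q}.$$

The first $s$ distinct vertices of a walk miss $C$ with probability at most $(1-1/k)^s\le N^{-100}$. If this happens to neither walk, then $X\le X^{(s)}$. Since $(2s)^{2p+2^p}=\exp O(\ln^{3/4}N)\le N$, we have $\mathbf P\{X^{(s)}>Y\}\le NY^{-p}\le N^{-100}$. A trial is thus irregular with probability at most $3N^{-100}$.

In all cases $X\le X^{(n)}$, so $\mathbf EX^4\le(2N)^{24}$. By the Cauchy–Schwarz inequality each of the $O(N^2)$ terms in (3.3) has expectation $O(N^{-38})$. Markov's inequality completes the proof. □

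Define $\tilde\Sigma,\tilde\Pi,\tilde R$ like $\Sigma,\Pi,R$, using the recorded arches and the weights $w_\gamma$, $\tilde W_v$. Let

$$\tilde R^*(\eta)=\frac12\sum_{\tilde{\mathcal C}}w_\gamma|\eta(\gamma^*)|^2,\qquad \tilde J(\eta)=\sum_\xi w_\xi\sum_{f\in\xi}|\eta(f)|^2.$$

Here $\xi$ runs over the reductions of all recorded arches and over all companions, each with the weight of its arch, and $f$ runs over the steps of $\xi$.

**Lemma 3.5.** *With high probability all trials are regular and, for all $\eta$,*

$$\tilde\Pi(\eta)+\tilde R(\eta)\ge\tfrac12\|\eta\|^2,\qquad \tilde\Sigma(\eta,0)+\tilde R(\eta)+\tilde R^*(\eta)\le O(\ln N)\|\eta\|^2,\qquad \tilde J(\eta)\le7Y\|\eta\|^2.$$

*Proof.* Fix $\pi$ satisfying Lemmas 3.3 and 3.4. Since $X\ge1$, some trial is irregular with probability at most $Y^3N^{-20}$. We may therefore omit irregular trials from all the forms. Each form is then a sum of independent contributions, one from each trial.

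An arch $\gamma$ recorded from $e$ has no edge lighter than $e$, so $w_e|\eta(\gamma^\pi)|^2\le|\gamma^\pi|^2\|\eta\|^2$. If $\gamma\in\mathcal S_v$, then $\gamma^\pi$ contains a path from $v$ to a higher vertex of resistance at most $|\gamma^\pi|/w_e$. Hence $w_e\le|\gamma^\pi|W_v$. It follows that any trial contributes at most

$$2X^2Y^{-3}(\|\eta\|^2+\|z\|^2)$$

to $\tilde\Sigma$ or to $\tilde R$. By (2.6) and (3.3), the expectations of these two forms differ from $\Sigma$ and $R$ by at most $2N^{-20}(\|\eta\|^2+\|z\|^2)$. Now (3.2), with $\beta=2/Y$, $\mu=O(\ln N)$ and $t=\frac1{10}$, gives with high probability

$$|\tilde\Sigma(\eta,z)-\Sigma(\eta,z)|\le\tfrac18(\|\eta\|^2+\|z\|^2),\qquad |\tilde R(\eta)-R(\eta)|\le\tfrac18\|\eta\|^2. \tag{3.4}$$

Taking $\eta=0$ shows that $\tilde W_v>0$. We have $\Pi(\eta)=\max_z\{\Sigma(\eta,0)-\Sigma(\eta,z)\}$, and likewise for $\tilde\Pi$. The maximum for $\Pi$ is attained at a $z$ with $\|z\|^2=\Pi(\eta)\le\|\eta\|^2$. Using this $z$ in (3.4) gives $\tilde\Pi\ge\Pi-\frac38\|\eta\|^2$. The first assertion now follows from Lemma 3.2. The upper bounds for $\tilde\Sigma$ and $\tilde R$ follow from (3.4) and Lemmas 3.2 and 3.3.

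Consider the companions. If both lists of the skeleton have at most $s$ vertices, then $\operatorname{rg}\gamma'<2s$. By Lemma 3.1 and Markov's inequality, each attempt succeeds with probability at least $\frac12$. Given the skeleton, the law of $\gamma^*$ is therefore at most twice that of $\gamma'^{\,\pi'}$. The set $\mathcal C$ does not depend on the order within $F$. So (2.6), and Lemma 3.2 applied to each $\pi'$, give

$$\mathbf E\tilde R^*(\eta)\le\mathbf E_{\pi'}\sum_{\mathcal C}\omega(\gamma)|\eta(\gamma^{\pi'})|^2\le2\|\eta\|^2.$$

One trial contributes at most $(4s)^2Y^{-3}\|\eta\|^2\le\|\eta\|^2/Y$. By (3.2), $\tilde R^*\le3\|\eta\|^2$ with high probability.

Finally, splitting an arch at one of its steps shows that

$$\sum_{\text{arches}}\omega(\gamma)\sum_{f\in\gamma}|\eta(f)|^2=\sum_{\text{oriented }f}w_f|\eta(f)|^2\,n_f.$$

Here $n_f$ is the expected number of arches through the seed, recorded or not, in a trial from $f$. By (3.3), $n_f\le\mathbf E[X\mid\pi]\le Y+1$. Reductions only delete steps, and the companions add at most twice this sum. Hence $\mathbf E\tilde J\le6(Y+1)\|\eta\|^2$. One trial contributes at most $2Y^{-2}\|\eta\|^2$ to $\tilde J$, and (3.2) with $t=1$ gives the last assertion. □

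**Theorem 3.1.** *Let $A$ be admissible and $n>k$. There is a constant $c_1$ such that the following hold with high probability.*

a) *Steps 1–3 take $(m+n)Y^{O(1)}$ operations, and $\frac18A\le\hat M\le c_1\ln N\cdot A$.*

b) *If $A_c$ satisfies (2.9) and $B(A_c)$ satisfies (2.4), then*

$$A\le M\le\lambda A,\qquad \lambda=48c_1(4s)^2\ln N=O(k^2\ln^3N).$$

*Proof.* A regular trial costs $Y^{O(1)}$ operations. With high probability every companion is found in $O(\ln N)$ attempts. By Lemma 3.1 with $q=p$, every piece drawn in these attempts has, with high probability, a reduction of length at most $Y$. This gives the work bound.

For the spectral bound we may take $A$ to include the path of Step 1. Given $x$, put $\eta(e)=x_a-g_ex_b$, so that $A[x]=\|\eta\|^2+\sum G_v[x_v]$. The quantities $\nabla_\gamma x$ satisfy (3.1) with $g$ in place of $g^\circ$. Thus $\nabla_\xi x$ is a sum of terms $\pm g_{\xi'}\eta(f)$, one for each step, where $\xi'$ is an initial part of $\xi$. The same sum with $g_{\xi'}^\circ$ is $\eta(\xi)$. By (2.1),

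$$|\nabla_\xi x-\eta(\xi)|\le Y^{-3}|\xi|\sum_{f\in\xi}|\eta(f)|.$$

All the walks $\xi$ in $\tilde J$ have length at most $Y$, so

$$\sum_\xi w_\xi|\nabla_\xi x-\eta(\xi)|^2\le Y^{-3}\tilde J(\eta)\le7Y^{-2}\|\eta\|^2. \tag{3.5}$$

Let $\Pi',R',R^{*\prime},\Sigma'$ denote $\tilde\Pi,\tilde R,\tilde R^*,\tilde\Sigma(\cdot,0)$ with $\eta(\xi)$ replaced by $\nabla_\xi x$. The square roots of $\tilde\Pi+\tilde R$ and $\tilde\Sigma+\tilde R+\tilde R^*$ are seminorms of the family $(\eta(\xi))$, bounded by its weighted Euclidean norm. By (3.5) and Lemma 3.5,

$$\Pi'+R'\ge\tfrac14\|\eta\|^2,\qquad \Pi'\le\Sigma',\qquad \Sigma'+R'+R^{*\prime}\le O(\ln N)\|\eta\|^2.$$

The first sum in (2.7) is $\Pi'$. For $u=\nabla_{\gamma^\pi}x$ and $u^*=\nabla_{\gamma^*}x$ we have

$$\tfrac12|u|^2\le|u^*|^2+|u-u^*|^2\le2|u|^2+3|u^*|^2.$$

Consequently $\frac18A\le\Phi\le O(\ln N)A$.

The replacement (2.8) increases the form by

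$$0\le\tilde W_v^{-1}\sum_{\tilde{\mathcal S}_v}w_\gamma H_v[y_\gamma-y_v]\le\sum_{\tilde{\mathcal S}_v}w_\gamma|y_\gamma-y_v|^2\le\sum_{\tilde{\mathcal S}_v}w_\gamma|y_\gamma-x_v|^2,$$

because $y_v$ is the weighted mean of the $y_\gamma$. Summing over $v$ gives $\Phi[x]\le\hat M[x]\le\Phi[x]+\Sigma'$, which proves a).

Under the hypotheses of b), (2.3) gives $\frac12S\le\Delta B(A_c)^{-1}\Delta\le3(4s)^2S$. Insert this in (2.10) and use a). □

## 4 The Computational Complexity

It remains to carry out Step 4. We adapt the repeated halving method of [4].

**Lemma 4.1.** *Let $S^\sharp$ have $n_c$ vertices and $m_c\le N^2$ edges. With high probability, a matrix $A_c$ as in Step 4 is found by $O((m_c+n_c)\ln^{O(1)}N)$ operations and $O(\ln^3N)$ constructions and applications of operators $B(A')$, provided these satisfy (2.4). Each $A'$ is admissible, with $n_c$ vertices and at most $n_c\ln^3N$ edges.*

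*Proof.* Write $S^\sharp=G+\sum_{e\in\mathcal E_0}b_e^tb_e$, where $G>0$ is block diagonal and $b_e$ has $r$ rows. Let $\mathcal E_{j+1}$ retain each edge of $\mathcal E_j$ independently with probability $\frac12$, and put $A_j=G+\sum_{\mathcal E_j}b_e^tb_e$. For $J=\lceil10\log_2N\rceil$, the set $\mathcal E_J$ is empty with high probability. Starting from $\tilde A_J=G$, we construct $\tilde A_j$ with $\frac12A_j\le\tilde A_j\le\frac32A_j$.

Let $\tau_e=\operatorname{tr}(b_eA_{j+1}^{-1}b_e^t)$ for $e\in\mathcal E_j$. Write $\tilde A_{j+1}=Z^tZ$, using its edge terms and the Cholesky factors of its vertex terms, and let $B=B(\tilde A_{j+1})$. By (2.4), $|ZBb_e^t|^2$ is within a constant factor of $\tau_e$. A scaled random sign matrix with $O(\ln N)$ rows preserves, with high probability, the squared lengths of $N^{O(1)}$ given vectors within a factor 2, see [1]. As in [15], $O(\ln N)$ applications of $B$ therefore give numbers $\tilde\tau_e$ with $\tau_e\le\tilde\tau_e\le O(\tau_e)$.

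Keep each $e\in\mathcal E_j$ independently with probability $q_e=\min(1,c\,\tilde\tau_e\ln N)$, and divide its weight by $q_e$. Together with $G$ this defines $\tilde A_j$. Since $b_e^tb_e\le\tau_eA_j$, (3.2) gives the required inequalities if the constant $c$ is large.

To count the edges, let $A^e$ be the matrix with edge set $\mathcal E_{j+1}\cup\{e\}$, and let $\tau_e'=\operatorname{tr}(b_e(A^e)^{-1}b_e^t)$. Adding $e$ changes each eigenvalue $t$ of $b_eA_{j+1}^{-1}b_e^t$ into $t/(1+t)$. Hence $\min(1,\tau_e)\le2\tau_e'$. As $\tau_e'$ does not depend on whether $e\in\mathcal E_{j+1}$,

$$\mathbf E\sum_{\mathcal E_j}\tau_e'=2\,\mathbf E\sum_{\mathcal E_{j+1}}\tau_e\le2rn_c.$$

The expected number of edges kept in all stages is thus $O(n_c\ln^2N)$. We restart if some stage keeps more than $n_c\ln^3N$ edges. This has probability at most $\frac12$, so $O(\ln N)$ attempts suffice. Take $A_c=\tilde A_0$. □

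**Theorem 4.1.** *Fix $r$. Let $A$ be any matrix (2.2), and let $N=n+\sum_e(1+|T_e|)$. A randomized algorithm constructs a symmetric linear operator $B$ such that, with probability at least $1-1/N$, $B$ is positive definite and*

$$\tfrac14\,f^tA^+f\le f^tBf\le2\,f^tA^+f\qquad\text{for all }f\in\operatorname{range}A,$$

*where $A^+$ is the pseudoinverse. The construction and each application of $B$ take $N^{1+O(1/\log\log N)}$ operations. Hence a consistent system $Ax=f$ is solved to relative error $\varepsilon\le\frac12$ in the energy seminorm in*

$$N^{1+O(1/\log\log N)}\log\varepsilon^{-1}$$

*operations. The constants depend only on $r$.*

*Proof.* For bounded $N$ we use a direct method. Suppose first that $A$ is admissible.

The matrices at depth $j$ of the recursion have at most $N_j=\lceil N/k^j\rceil$ vertices and $N_j\ln^3N$ edges. The recursion ends at a depth $l\le\sqrt{\ln N}$, and $N_j\le2N/k^j$ for $j\le l$. It invokes the construction $(\ln N)^{O(l)}\le N$ times. With probability $1-O(N^{-4})$, the conclusions of Theorem 3.1 and Lemma 4.1 hold in every invocation. Then all the operators satisfy (2.4), by induction from the coarsest level.

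The polynomial degree is $\nu=\lceil\sqrt\lambda\,\rceil\le k\ln^2N$. If $w(j)$ is the work of one application at depth $j$, then

$$w(j)\le\nu\big(N_jY^{O(1)}+w(j+1)\big).$$

Since $(\nu/k)^l\le(\ln N)^{2l}\le Y$, we get $w(j)\le N_jY^{O(1)}$. The construction work satisfies

$$\bar w(j)\le N_jY^{O(1)}+O(\ln^3N)\big(\bar w(j+1)+w(j+1)\big),$$

so that $\bar w(0)\le NY^{O(1)}$. The algorithm is stopped if it exceeds this bound.

A general $A$ is treated by three reductions.

(i) Let $j=\lceil|T_e|\rceil>1$. Factor $g_e$ into $j$ matrices of $\mathcal G(1)$, using

$$g_e=\begin{bmatrix}I&T_eO_2^t/j\\0&I\end{bmatrix}^jg_e^\circ.$$

Replace $e$ by a path with these matrices and the weights $w_e,j^3w_e,\dots,j^3w_e$. If $\eta_1,\dots,\eta_j$ are the differences along the path, then

$$|x_a-g_ex_b|^2\le2|\eta_1|^2+2j^3\sum_{i\ge2}|\eta_i|^2.$$

Choosing $\eta_i=0$ for $i\ge2$ reproduces the original term. So the Schur complement of the new matrix on the old vertices lies between $\frac12A$ and $A$. The new graph has at most $N$ vertices and $N$ edges. It suffices to precondition the new matrix, again called $A$, and to restrict the operator to the old vertices.

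(ii) We compute in $O(N)$ operations a positive lower bound $\delta$ for the nonzero eigenvalues of $A$. We may assume that the graph is connected. Choose a rooted spanning tree, and for $u\in\mathbf R^r$ let $\Psi u$ have root value $u$ and zero differences on the tree. Any $x$ can be written as $\Psi u+y$ with $y=0$ at the root. By (2.1), $|\Psi u|^2\le N^3|u|^2$ and $|y|^2\le N^4A[x]/\min w_e$. After subtracting an element of $\ker A$ we may assume $u\perp\ker\Psi^tA\Psi$. Then

$$|u|^2\le\operatorname{tr}\big((\Psi^tA\Psi)^+\big)\,\big(2A[x]+2|y|^2\operatorname{tr}A\big).$$

These inequalities give an explicit $\delta$ with $\delta\operatorname{dist}(x,\ker A)^2\le A[x]$. On the range of $A$, the form $(A+\delta I)^{-1}$ lies between $\frac12A^+$ and $A^+$.

(iii) Stiffen $A+\delta I$ by $\sigma=Y^3$. The result is admissible. By (2.3) and Lemma 2.1, with a degree $O(Y^3)$, we obtain an operator satisfying (2.4) for $A+\delta I$.

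The factors from (i)–(iii) give the constants $\frac14$ and 2. The last assertion is the usual estimate for preconditioned conjugate gradients. □

## 5 Applications and Conclusions

Consider linear elasticity in a fixed dimension $d\ge2$, on a mesh of $n$ simplices $K$ with diameters at most $h$ and inradii at least $c_0h$. Some faces are joined in pairs. For each pair $\Gamma=(K,K')$, an isometry $\phi(x)=Ox+t$ maps the face of $K'$ onto that of $K$. The jump of a displacement there is

$$[u]=u_K-O\,u_{K'}\circ\phi^{-1}.$$

On ordinary interior faces $\phi$ is the identity. Translations describe periodic cells, and rotations describe cyclic symmetry. Nothing is assumed about the shape or the topology of the body.

Let $\mu_K>0$ be arbitrary. On discontinuous piecewise polynomial vector fields of a fixed degree at least 1, define

$$a(u)=\sum_K\big(\mu_K\|\nabla^su\|_K^2+s_K(u_K)\big)+\sum_\Gamma\mu_\Gamma h^{-1}\|[u]\|_\Gamma^2,\qquad \mu_\Gamma=\min(\mu_K,\mu_{K'}). \tag{5.1}$$

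Here $\nabla^s$ is the symmetric gradient. The $s_K$ are arbitrary positive semidefinite quadratic forms, which may represent clamped or sliding faces, point supports and masses.

Suppose the elasticity tensor on $K$ is within fixed factors of $\mu_K$ times the identity. The symmetric interior penalty method, with the traction on each face taken from the softer side and a sufficiently large penalty, then has a matrix spectrally equivalent to (5.1). This follows from the discrete trace inequality.

**Theorem 5.1.** *The following consistent systems can be solved to relative energy error $\varepsilon\le\frac12$, with probability at least $1-1/n$, in $n^{1+O(1/\log\log n)}\log\varepsilon^{-1}$ operations. The constants depend only on $d$, $c_0$, the degree, the spectral equivalence constants and, in* b), *on $\theta$.*

a) *Systems with a sparse matrix spectrally equivalent to (5.1).*

b) *Systems with a sparse matrix spectrally equivalent to $\sum\mu_K\|\nabla^su\|_K^2$, for continuous piecewise linear $u$ on a simplicial complex in $\mathbf R^d$ or in a flat torus. The value at each node $z$ may be confined to an arbitrary subspace $X_z$. We assume that each node $z$ has a simplex $K(z)\ni z$ to which every $K\ni z$ is joined by a chain of face neighbours containing $z$, with $\mu\ge\mu_K/\theta$ along the chain.*

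The assumption in b) is a local quasi-monotonicity condition of the kind introduced in [6].

*Proof.* a) Let $\varrho_K$ be the $L^2(K)$-projection of $u_K$ on the rigid displacements. By equivalence of norms on polynomials and scaling,

$$h^{-1}\|u_K-\varrho_K\|_{\partial K}^2\le c\,\|\nabla^su\|_K^2.$$

Since $\mu_\Gamma\le\mu_K$, replacing $[u]$ by $[\varrho]$ in (5.1) gives an equivalent form. In this form the components $u_K-\varrho_K$ are uncoupled, and we eliminate them exactly, element by element. This leaves positive semidefinite forms $G_K[\varrho_K]$ and the jump terms.

Write $\varrho_K(x)=v_K+\Theta_K(x-c_K)/h$, with $c_K$ the barycentre and $\Theta_K$ skew symmetric. In these coordinates $O\varrho_{K'}\circ\phi^{-1}$ is

$$g_\Gamma(v_{K'},\Theta_{K'})=\big(Ov_{K'}+O\Theta_{K'}O^t(c_K-\phi(c_{K'}))/h,\ \ O\Theta_{K'}O^t\big).$$

This map is block triangular with orthogonal diagonal blocks. Its off-diagonal block is bounded, since $|c_K-\phi(c_{K'})|\le2h$. A rigid displacement that vanishes on a face is zero. Therefore $h^{-1}\|[\varrho]\|_\Gamma^2$ is equivalent to

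$$h^{d-2}|(v_K,\Theta_K)-g_\Gamma(v_{K'},\Theta_{K'})|^2.$$

We have reached a form (2.2) with $N=O(n)$, and Theorem 4.1 applies.

b) Use (5.1) with degree 1 and

$$s_K(u_K)=\mu_Kh^{d-2}\sum_{z:\,K(z)=K}\operatorname{dist}(u_K(z),X_z)^2.$$

On the constrained continuous space, $a$ is the given energy. Let $Iu$ be the continuous field whose value at $z$ is the orthogonal projection of $u_{K(z)}(z)$ on $X_z$. Then $I$ is a projection onto that space.

Only a bounded number of simplices meet at a node. Summing jumps along the chain from $K$ to $K(z)$ therefore gives

$$\mu_Kh^{d-2}|u_K(z)-Iu(z)|^2\le c\,\theta\Big(s_{K(z)}(u_{K(z)})+\sum_{\Gamma\ni z}\mu_\Gamma h^{-1}\|[u]\|_\Gamma^2\Big).$$

By the inverse inequality, $a(Iu)\le c\,\theta\,a(u)$. For a consistent load $f$, the supremum of $f(Iu)^2/a(u)$ over the discontinuous fields is thus within a factor $c\,\theta$ of its supremum over the constrained continuous ones. If $B$ is the preconditioner from a), then $IBI^t$ has bounded relative condition number. □

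On a well-shaped simplex, the energy of bars along its edges, with comparable stiffnesses, is equivalent to a multiple of $\|\nabla^su\|_K^2$. Part b) therefore covers the well-shaped, stiffly connected trusses of [5] and [10] on simplicial meshes, without convexity and with periodic or sliding conditions.

A further example is pose estimation. The least squares objective of [13], for measured relative poses $(\tilde t_{ij},\tilde O_{ij})$, is a sum of $d$ copies of the quadratic form

$$\sum_{(i,j)}\Big(\tau_{ij}(t_j-t_i-\tilde t_{ij}^{\,t}o_i)^2+\kappa_{ij}|o_j-\tilde O_{ij}^to_i|^2\Big),\qquad t_i\in\mathbf R,\ o_i\in\mathbf R^d.$$

Suppose $\kappa_{ij}/\tau_{ij}$ is within fixed factors of a common value $\ell^2$. In the variables $(t_i,\ell o_i)$ the form is then equivalent to (2.2), with $N=n+\sum(1+|\tilde t_{ij}|/\ell)$. Theorem 4.1 solves linear systems with this matrix on any graph, however inconsistent the measurements are.

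The results are asymptotic. The parameters of Section 2 were chosen for the proof and are far too large for computation, and rounding errors have not been analysed. Theorem 5.1 does not cover strongly graded meshes or nearly incompressible materials.

The restriction to two diagonal blocks is used in (2.3). With three blocks, stiffening would cost $\sigma^4$, and the degree $\nu$ would be about $k^2$ for a coarsening factor $k$. With two blocks, Lemma 3.1 makes $\nu$ and $k$ agree up to logarithms, which is what the recursion of [2] needs for almost linear work.

## References

1. Achlioptas, D.: Database-friendly random projections: Johnson–Lindenstrauss with binary coins. J. Comput. Syst. Sci. **66**, 671–687 (2003)
2. Axelsson, O., Vassilevski, P.S.: Algebraic multilevel preconditioning methods. I. Numer. Math. **56**, 157–177 (1989)
3. Boman, E., Hendrickson, B., Vavasis, S.: Solving elliptic finite element systems in near-linear time with support preconditioners. SIAM J. Numer. Anal. **46**, 3264–3284 (2008)
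4. Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A.: Uniform sampling for matrix approximation. In: Proceedings, ITCS 2015
5. Daitch, S.I., Spielman, D.A.: Support-graph preconditioners for 2-dimensional trusses. arXiv:cs/0703119 (2007)
6. Dryja, M., Sarkis, M.V., Widlund, O.B.: Multilevel Schwarz methods for elliptic problems with discontinuous coefficients in three dimensions. Numer. Math. **72**, 313–348 (1996)
7. Durfee, D., Gao, Y., Goranci, G., Peng, R.: Fully dynamic spectral vertex sparsifiers and applications. In: Proceedings, STOC 2019
8. Durfee, D., Kyng, R., Peebles, J., Rao, A.B., Sachdeva, S.: Sampling random spanning trees faster than matrix multiplication. In: Proceedings, STOC 2017. arXiv:1611.07451
9. Kyng, R., Lee, Y.T., Peng, R., Sachdeva, S., Spielman, D.A.: Sparsified Cholesky and multigrid solvers for connection Laplacians. In: Proceedings, STOC 2016. arXiv:1512.01892
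10. Kyng, R., Peng, R., Schwieterman, R., Zhang, P.: Incomplete nested dissection. In: Proceedings, STOC 2018. arXiv:1805.09442
11. Kyng, R., Sachdeva, S.: Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In: Proceedings, FOCS 2016. arXiv:1605.02353
12. Kyng, R., Zhang, P.: Hardness results for structured linear systems. In: Proceedings, FOCS 2017
13. Rosen, D.M., Carlone, L., Bandeira, A.S., Leonard, J.J.: SE-Sync: a certifiably correct algorithm for synchronization over the special Euclidean group. Int. J. Robot. Res. **38**, 95–125 (2019)
14. Shklarski, G., Toledo, S.: Rigidity in finite-element matrices: sufficient conditions for the rigidity of structures and substructures. SIAM J. Matrix Anal. Appl. **30**, 7–40 (2008)
15. Spielman, D.A., Srivastava, N.: Graph sparsification by effective resistances. SIAM J. Comput. **40**, 1913–1926 (2011)
16. Spielman, D.A., Teng, S.-H.: Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM J. Matrix Anal. Appl. **35**, 835–885 (2014)
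17. Tropp, J.A.: Freedman's inequality for matrix martingales. Electron. Commun. Probab. **16**, 262–270 (2011)
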